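# The attainable landscape of partial information decomposition: A complete classification of compatible properties for two sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many properties have been proposed for the redundancy function of Partial Information Decomposition (PID), and some combinations are known to be impossible. Which of the remaining combinations belong to an actual measure? In this work, we answer this question for two sources and finite variables. We assume self-redundancy, weak symmetry, subset equality and relabelling invariance, and we ask for differentiability only at full support. The twenty two-source properties catalogued by Liardi *et al.* then have exactly thirteen maximal compatible sets, or fourteen if monotonicity under processing of the sources is added. We give an explicit measure for each set, and prove that seven families of no-go theorems explain every incompatibility. One new family shows that additivity, non-negative atoms, and data processing in both sources and target cannot coexist. Finally, for any number of sources, a self-redundant, weakly symmetric and relabelling-invariant measure has at most 16 of the 21 catalogued properties, and we construct one that has 16.

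## 1 Introduction

Much of the usefulness of mutual information comes from having many good properties at once. It is non-negative, symmetric and additive, it obeys a chain rule, and it cannot be increased by processing either argument. Partial Information Decomposition (PID), introduced by Williams and Beer [1], splits the information that several sources carry about a target into redundant, unique and synergistic parts. The split is fixed by a redundancy function, and here one cannot have everything: a series of no-go theorems shows that some properties must be given up [2–6].

Liardi *et al.* [7] recently tabulated 21 properties against 19 measures, and gave the known implications and incompatibilities to the Z3 theorem prover. For two sources, the prover found no conflict within a set of 19 properties out of 20. Yet the best measure in their table has only 16, and they suggested that further incompatibilities remain to be found.

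A prover of this kind can only say that a set of properties survives the theorems it was given. Adding another no-go theorem does not change this, since one more could always be missing. We therefore ask which sets of properties are *realised*. For two sources we obtain the full answer, by adding no-go theorems and constructing measures until every set is accounted for.

### 1.1 Main contributions

For finite variables, and under the core properties of Sec. 2.1, our contributions are as follows:

- We list all maximal compatible sets of two-source properties, with an explicit measure for each (Theorem 1 and Table 2).
- We give a list of two-source incompatibilities, several of them new, and prove that it is complete (Theorem 2 and Table 3).
- We show that 16 is the largest number of catalogued properties that can hold together, whether the measure is defined for two sources or for any number (Theorem 3).

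All proofs are in the appendices.

## 2 A guide to the properties and their relationships

### 2.1 Measures and core properties

All variables take finitely many values, logarithms are in base 2, and $X_1X_2$ denotes a joint variable. We abbreviate the redundancy $I_\cap(X_1,X_2;Y)$ to $R(X_1,X_2;Y)$, or just $R$, and write

$$I_i=I(X_i;Y),\qquad C=I(X_1;X_2;Y)=I_1+I_2-I(X_1X_2;Y).$$

Here $C$ is the coinformation. The four atoms are $R$, $I_1-R$, $I_2-R$ and the synergy $R-C$.

A *two-source measure* is a real function of the joint distribution of its arguments with four core properties:

- **(SR)** The redundancy of a single source is its mutual information with the target.
- **(S₀)** $R$ is symmetric in the sources.
- **(SE)** $R=I_1$ whenever $X_1$ is a function of $X_2$.
- **(EI)** $R$ is unchanged when the support of any variable is relabelled bijectively.

All measures tabulated in Ref. [7] have these properties, except that $I_\cap^{\rm MES}$ and $I_\cap^{\rm do}$ lack (SE).

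### 2.2 A summary of the other properties

Table 1 states the remaining properties of Ref. [7] for two sources. We write $X_1\preceq_Y X_2$ if the channel $p(x_1|y)$ is a garbling of $p(x_2|y)$. The only catalogued property left out is (LP₁), the non-negativity of the atoms for three or more sources. We call a set of properties *compatible* if some two-source measure has all of them.

| Name | Symbol | Statement |
|---|---|---|
| Weak Monotonicity | (M₀) | $R\le\min(I_1,I_2)$ |
| Strong Monotonicity | (M₁) | (M₀), and $R=I_1$ if $Y$ is a function of $X_2$ |
| Global Positivity | (GP) | $R\ge0$ |
| Lower Bound | (LB) | $R\ge I(Q;Y)$ if $Q$ is a function of each source |
| Target Equality | (TE) | $R(X_1,Y;Y)=I_1$ |
| Local Positivity | (LP₀) | $\max(0,C)\le R\le\min(I_1,I_2)$ |
| Identity | (ID) | $R(X_1,X_2;X_1X_2)=I(X_1;X_2)$ |
| Independent Identity | (IID) | (ID) holds for independent sources |
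| Target Monotonicity | (TM) | $R(X_1,X_2;f(Y))\le R(X_1,X_2;Y)$ |
| Right Monotonicity | (RM) | $R(f(X_1),X_2;Y)\le R(X_1,X_2;Y)$ |
| Strong Symmetry | (S₁) | $R$ is symmetric in all three arguments |
| Target Chain rule | (TC) | $R(X_1,X_2;YY')=R(X_1,X_2;Y)+R(X_1,X_2;Y'\mid Y)$ |
| Assumption (∗) | (∗) | $R$ depends only on $P_{X_1Y}$ and $P_{X_2Y}$ |
| Blackwell Property | (BP) | $R=I_1$ if and only if $X_1\preceq_YX_2$ |
| Additivity | (AD) | $R(X_1X_1',X_2X_2';YY')=R(X_1,X_2;Y)+R(X_1',X_2';Y')$ for independent triples |
| Continuity | (CO) | $R$ is continuous on every closed probability simplex |
| Differentiability | (DI) | (CO), and $R$ is differentiable at every full-support distribution |

**Table 1. Two-source properties.** Conditioning means evaluating on each conditional distribution and averaging.

We restrict (DI) to full support, as in Ref. [8], because mutual information itself is not differentiable on the whole boundary.

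Property (RM) [4] is not in the catalogue. We add it because it is exactly what the Williams–Beer axioms for more sources impose on two. These axioms imply (RM), and a measure with (RM) extends to one satisfying them through $\min_{i,j}R(X_i,X_j;Y)$. Our classification thus covers both the literal and the stronger reading of monotonicity.

### 2.3 Known no-go theorems

Rauh *et al.* showed that (ID) and (TM) leave no redundancy for functions of independent sources [3], and that no non-negative decomposition has both (TM) and (BP) [4]. Several results exclude (TC) using the XOR gate [5–7]. The conflict between (TC) and (M₀) in Ref. [7] also uses (GP), which follows from (M₀) only with the help of a third source.

Other obstructions need at least three sources [2, 3, 9, 10]. We use one of them: for every $n\ge3$, (LP₁), (IID) and (EI) are incompatible, given (SR) and (S₀) [6]. To our knowledge, no list of PID no-go theorems has been proved complete for this catalogue.

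## 3 Results

### 3.1 A complete classification of compatible sets

**Theorem 1.** *For finite variables and two-source measures with (SR), (S₀), (SE) and (EI), a set of properties from Table 1 is compatible if and only if it is contained in a row of Table 2. For each row $k$, the measure $R_k$ of Appendix B has exactly the properties of that row.*

| Row | M₀, M₁ | GP, LB | TE | LP₀ | ID, IID | TM | RM | S₁ | TC | ∗ | BP | AD | CO | DI | Total |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| 1 (MMI) | ✓ | ✓ | ✓ | ✓ | | ✓ | ✓ | | | ✓ | | | ✓ | | 13 |
| 2 (BROJA) | ✓ | ✓ | ✓ | ✓ | ✓ | | ✓ | | | ✓ | ✓ | ✓ | ✓ | | 16 |
| 3 | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | | | | | ✓ | ✓ | 16 |
| 4 | ✓ | ✓ | ✓ | | ✓ | ✓ | ✓ | ✓ | | | | ✓ | ✓ | ✓ | 16 |
| 5 | ✓ | ✓ | ✓ | ✓ | ✓ | | ✓ | | | | | ✓ | ✓ | ✓ | 15 |
| 6 | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | | | | | | ✓ | ✓ | ✓ | 16 |
| 7 | ✓ | ✓ | ✓ | ✓ | ✓ | | | ✓ | | | | ✓ | ✓ | ✓ | 16 |
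| 8 ($C$) | ✓ | | ✓ | | ✓ | | | ✓ | ✓ | | | ✓ | ✓ | ✓ | 14 |
| 9 | | ✓ | | | | ✓ | | | ✓ | ✓ | | | ✓ | | 10 |
| 10 | | ✓ | | | | ✓ | | | ✓ | | | | ✓ | ✓ | 10 |
| 11 | | | | | | | | | ✓ | ✓ | | | ✓ | ✓ | 8 |
| 12 | | ✓ | ✓ | | | ✓ | | | | ✓ | ✓ | | | | 10 |
| 13 | | ✓ | ✓ | | | ✓ | | | | ✓ | | | ✓ | ✓ | 11 |
| 14 | | ✓ | ✓ | | ✓ | | | | | ✓ | | | ✓ | ✓ | 12 |

**Table 2. The maximal compatible sets.** Totals count catalogued properties, so they include the four core properties and exclude (RM).

If (RM) is ignored, row 5 is absorbed into row 6 and thirteen maximal sets remain. If the measure must extend to all numbers of sources under the Williams–Beer axioms, only rows 1–5 remain.

### 3.2 A complete list of incompatibilities

**Theorem 2.** *In the setting of Theorem 1, a set of properties is incompatible if and only if its closure under the basic implications of Lemma 1 (Appendix A.1) contains a combination in Table 3.*

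| | Incompatible properties | Source |
|---|---|---|
| (a) | (LP₀), (AD), and any two of (RM), (TM), (S₁) | new |
| (b) | (DI) and (BP); or (DI), (∗), and one of (M₀), (AD) | new |
| (c) | (TC), (∗), (DI), and one of (GP), (TM) | new |
| (d) | (S₁) and one of (∗), (BP) | new |
| (e) | (TM), (IID), and one of (∗), (BP) | after [3] |
| (f) | (TM), (BP), and one of (M₀), (CO) | extends [4] |
| (g) | (TC), one of (M₀), (TE), (IID), and one of (GP), (TM), (∗), (BP) | after [5–7] |

**Table 3. All incompatibilities among the two-source properties.**

Family (a) shows that three principles of Shannon's theory conflict without any appeal to a chain rule: additivity, non-negativity and data processing. Let $A,B,D$ be independent fair bits and set

$$X_1=A\wedge B,\qquad X_2=A\wedge D,\qquad Y=B\vee D. \tag{1}$$

Each bit reaches only two of the three variables, so additivity and data processing force $R\le0$. However, $C\approx0.041$, and the synergy is therefore negative. This gate and its positive coinformation come from work on the triangle causal structure [11, 12].

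### 3.3 The largest number of properties for any number of sources

For $V=(V_1,\dots,V_k)$ with $k\ge2$, let $m(V)=\min_{i<j}I(V_i;V_j)$, and define

$$E(V)=\inf_U\Big[\sum_up(u)\,m(V\mid U=u)+I(V;U)\Big], \tag{2}$$

where $U$ ranges over finite variables jointly distributed with $V$. For three variables, $m$ appears as a symmetric redundancy in Ref. [13]. Equation (2) smooths it, in the spirit of Lasry–Lions regularisation [14].

**Theorem 3.** *Let a redundancy function of finite variables, defined for two sources or for all numbers of sources, satisfy (SR), (S₀) and (EI). Then it has at most 16 of the 21 properties of Ref. [7], with (DI) read as in Table 1. The function*

$$I_\cap(X_1,\dots,X_n;Y)=E(X_1,\dots,X_n,Y),\qquad n\ge1,$$

*attains the bound: it has every property except (LP₁), (TC), (∗), (BP) and (AD).*

Thus the count achieved by $I_\cap^{\rm BROJA}$ cannot be improved. Among the measures tabulated in Ref. [7] that accept any number of sources, the best count is 14.

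## 4 Discussion

### 4.1 Why XOR gates are not enough

Many PID no-go theorems use variables that are linear functions of a uniform binary vector. Such systems cannot reveal family (a). If we identify the variables with subspaces $L_1,L_2,L_3$, then $\dim(L_1\cap L_2\cap L_3)$ is additive, symmetric and monotone. It also satisfies (LP₀), because

$$C=\dim(L_1\cap L_3)+\dim(L_2\cap L_3)-\dim\big((L_1+L_2)\cap L_3\big)\le\dim(L_1\cap L_2\cap L_3).$$

### 4.2 Practical guidance

Suppose that one wants the Williams–Beer axioms, non-negative two-source atoms and (IID). The maximal choices are then rows 2, 3 and 5. Row 2 keeps the decision-theoretic properties and additivity, at the cost of (DI) and (TM). Row 3 keeps (DI) and (TM), at the cost of additivity. Row 5 keeps (DI) and additivity, at the cost of (TM).

In particular, the non-differentiability of $I_\cap^{\rm BROJA}$ [8] is shared by every measure with (BP). The classification also bears on two entries in the table of Ref. [7]. By (e), $I_\cap^\wedge$ cannot have all of (TM), (IID) and (∗). The same gate refutes (TM) for $I_\cap^{\rm IG}$, which was supported there by simulations (Appendix A.3).

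### 4.3 Limitations and future work

The classification concerns two sources. For more sources, Table 3 still applies and Theorem 3 gives the largest count, but we have not listed the maximal sets. We also determine only which sets are compatible, so further implications between properties may exist. Finally, $R_{11},\dots,R_{14}$ serve to prove compatibility and are not proposed for data analysis.

## 5 Conclusion

For two finite sources and the four core properties, the compatibility of any catalogued properties can be read from fourteen rows. A further no-go theorem in this setting must either follow from Table 3 and the basic implications, or involve a property outside Table 1.

## Appendix A. Relations between PID properties

### A.1 Basic implications

**Lemma 1.** *For two-source measures:*

- *(LP₀) ⇒ (M₁), (GP), and (M₁) ⇒ (M₀), (TE);*
- *(RM) ⇒ (M₀), (LB), and (LB) ⇒ (GP);*
- *(S₁) ⇒ (ID) ⇒ (IID), and (AD) ⇒ (IID);*
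- *(BP) ⇒ (TE), and (DI) ⇒ (CO).*

*Proof.* If $Y$ is a function of $X_2$ then $C=I_1$, so (LP₀) gives (M₁). Under (RM),

$$I(Q;Y)=R(Q,Q;Y)\le R(X_1,X_2;Y)\le R(X_1,X_1X_2;Y)=I_1.$$

Under (S₁), $R(X_1,X_2;X_1X_2)=R(X_1,X_1X_2;X_2)=I(X_1;X_2)$. By (SE), $R=0$ whenever a source is constant. For independent sources, $(X_1,X_2;X_1X_2)$ is a product of two such systems, so (AD) gives (IID). Since $X_1\preceq_YY$, (BP) gives (TE). The rest is immediate. ∎

**Lemma 2.** *The two-source measures with (TC) are exactly those of the form*

$$R(X_1,X_2;Y)=F(X_1,X_2)-F(X_1,X_2\mid Y), \tag{3}$$

*where $F$ is symmetric, invariant under relabelling, and equal to $H(X_1)$ whenever $X_1$ is a function of $X_2$. For such measures, (GP) and (TM) are each equivalent to concavity of $F$.*

*Proof.* Put $F=R(X_1,X_2;X_1X_2)$, and expand $R(X_1,X_2;X_1X_2Y)$ in both orders. Taking $X_1X_2$ first gives $F$, since the sources are then conditionally constant. Taking $Y$ first gives $R(X_1,X_2;Y)+F(X_1,X_2\mid Y)$. The properties of $F$ follow from the core properties.

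Conversely, (3) has the core properties, and (TC) follows by telescoping. Property (GP) is Jensen's inequality for $F$, and it gives (TM) through (TC). Finally, (TM) gives (GP) because a constant target has $R=0$. ∎

**Lemma 3.** *Suppose that $f\le\min(g_1,g_2)$ near an interior point at which $f=g_1=g_2$ and $\nabla g_1\ne\nabla g_2$. Then $f$ is not differentiable there.*

*Proof.* Both $g_i-f$ have a minimum at that point, so differentiability would give $\nabla g_1=\nabla f=\nabla g_2$. ∎

### A.2 Main incompatibilities

**Proposition 1.** *Every combination in Table 3 is incompatible.*

*Proof of (a).* Any two of (RM), (TM), (S₁) give both (RM) and (TM). Let $c$ denote a constant. For the gate (1), monotonicity, (AD) and (SE) give

$$R(X_1,X_2;Y)\le R(AB,AD;BD)=R(A,A;c)+R(B,c;B)+R(c,D;D)=0.$$

The outcomes $000,001,101,011,111$ of $(X_1,X_2,Y)$ have probabilities $\frac28,\frac38,\frac18,\frac18,\frac18$. Each variable has entropy $2-\frac34\log3$, and

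$$H(X_1X_2)=3-\tfrac58\log5,\qquad H(X_iY)=\tfrac32,\qquad H(X_1X_2Y)=\tfrac{11}4-\tfrac38\log3.$$

Hence $C=\frac18\log(2^{22}5^5/3^{21})>0\ge R$, contradicting (LP₀). ∎

*Proof of (b).* Let $Y$ be a fair bit. Obtain $X_1$ and $X_2$ by flipping it independently with probabilities $s,t\in(0,\frac12)$. These distributions have full support, and $I_1=1-h(s)$ and $I_2=1-h(t)$ have different gradients, where $h$ is the binary entropy. By Lemma 3, it suffices to show that $R\le\min(I_1,I_2)$ on this family, with equality at $s=t$.

Under (∗) and (M₀), the inequality is assumed. At $s=t$, (∗) lets us make the sources identical, and (SE) gives equality.

For the other cases, take $s\ge t$ by symmetry. Then $(X_1,Y)$ is distributed as $(X_2\oplus N,Y)$ for a suitable independent bit $N$. Thus (BP) gives $R=I_1=\min(I_1,I_2)$. So do (AD) and (∗), since

$$R(X_1,X_2;Y)=R(X_1,X_2N;Y)=R(X_2\oplus N,X_2N;Y)=I_1.\qquad∎$$

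*Proof of (c).* By Lemma 2, $R$ has the form (3) with $F$ concave.

We first show that $F$ depends only on the two marginals. Let $P,P'$ have the same marginals, and let $\pi$ be uniform on their product alphabet. For small $\lambda>0$, $P''=(\pi-\lambda P)/(1-\lambda)$ is a distribution, and $\pi'=\lambda P'+(1-\lambda)P''$ has uniform marginals. Take a binary target with probabilities $(\lambda,1-\lambda)$. Comparing the conditional distributions $(P,P'')$ and $(P',P'')$ through (∗) gives

$$F(\pi)-\lambda F(P)=F(\pi')-\lambda F(P').$$

Next, apply independent uniformly random permutations to the two coordinates of a sample from $\pi'$, and let the target be the pair of permutations. Each source is independent of this target, so $R=0$ by (∗) and (3). By (EI), this reads $F(\pi)=F(\pi')$. Hence $F(P)=F(P')$.

Now let $N$ be independent of the sources and distributed as $X_1$. The distribution of $(X_1,X_2N)$ is a mixture of relabelled copies of that of $(X_1,X_2)$. Therefore

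$$F(X_1,X_2)\le F(X_1,X_2N)=F(N,X_2N)=H(X_1).$$

So $F\le\min(H(X_1),H(X_2))$. Equality holds when the marginals agree, because the sources can then be made identical. By Lemma 3, $F$ is not differentiable at the distribution $P_0$ of two independent Bernoulli$(\frac13)$ bits.

A concave function is differentiable almost everywhere. We can thus choose a full-support $P_1$ such that $F$ is differentiable at $(P_0+P_1)/2$. A fair binary target with conditional distributions $(P,P_1)$ has

$$R=F\big(\tfrac12(P+P_1)\big)-\tfrac12F(P)-\tfrac12F(P_1),$$

which is not differentiable at $P=P_0$. ∎

*Proof of (d) and (e).* Let $X_1,X_2$ be independent fair bits and $Y=X_1\wedge X_2$. The two channels from $Y$ coincide. Hence $R=I_1>0$, either by (BP) or by (∗) and (SE). Under (TM) and (IID) we would have $R\le R(X_1,X_2;X_1X_2)=0$, which proves (e).

Under (S₁) and (BP), $R=R(X_2,Y;X_1)=I(X_2;X_1)=0$, since $X_2\preceq_{X_1}Y$.

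Under (S₁) and (∗), $R$ is preserved by any change that fixes two of the three pairwise marginals. We can therefore pass to $P_{X_1Y}P_{X_2}$, then to $P_{X_1}P_{X_2}P_Y$, and then to identical sources independent of $Y$. The last system has $R=0$ by (SE). This proves (d). ∎

*Proof of (f).* We adapt the argument of Ref. [4]. Let $Y$ be uniform on $\{0,1,2\}$ and $Y'=\mathbf 1\{Y=2\}$. Take conditionally independent binary sources with

$$P(X_1=1\mid Y=0,1,2)=(\tfrac12,\tfrac12,0),\qquad P(X_2=1\mid Y=0,1,2)=(s,0,0).$$

Only $X_1$ distinguishes $Y=1$ from $Y=2$. So $X_1\not\preceq_YX_2$, and (BP) gives $R\ne I_1$ for every $s\in[0,1]$.

At $s=1$, the two channels from $Y'$ coincide. By (TM) and (BP),

$$R\ge R(X_1,X_2;Y')=I(X_1;Y')=I_1.$$

Thus $R>I_1$, contradicting (M₀). At $s=0$ we have $R=0<I_1$, so the intermediate value theorem contradicts (CO). ∎

*Proof of (g).* Let $X_1,X_2$ be independent fair bits, and put $F_0=F(X_1,X_2)$. By (3),

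$$R(X_1,X_2;X_2)=R(X_1,X_2;X_1X_2)=F_0,\qquad R(X_1,X_2;X_1\oplus X_2)=F_0-1.$$

Each of (M₀), (TE), (IID) gives $F_0\le0$. Each of (GP), (TM) gives $F_0\ge1$. Each of (∗), (BP) gives $F_0=1$, because either source alone is independent of $X_1\oplus X_2$. ∎

### A.3 A remark on $I_\cap^{\rm IG}$

The synergy of $I_\cap^{\rm IG}$ [15] is $\min_tD_{\rm KL}(P\|P_t)$, where $P_t\propto p(x_1,x_2)p(y|x_1)^tp(y|x_2)^{1-t}$. The objective is convex in $t$. If exchanging the sources preserves $P$ up to a relabelling of $Y$, then $t=\frac12$ is optimal, and

$$I_\cap^{\rm IG}=I_1+\log\sum_{x_1,x_2,y}p(x_1,x_2)\sqrt{p(y|x_1)p(y|x_2)}.$$

Take independent fair bits. Let $Y=(X_1,X_2)$ with probability $1-\varepsilon$, and let $Y$ be an independent uniform pair otherwise. This system has full support, and its redundancy tends to $0$ as $\varepsilon\to0$. If $Y$ is replaced by the AND of its components, the limit is $\frac34\log\frac43+\log\frac{2+\sqrt2}4\approx0.083$. Hence (TM) fails for small $\varepsilon$.

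## Appendix B. Measures realising the maximal sets

We verify that $R_k$ has the properties ticked in row $k$. In every case, (SR) holds by convention, and (S₀) and (EI) are clear from the formula. We often use the following fact. If $C\le R\le\min(I_1,I_2)$, then (SE) and (M₁) hold, because $C=I_1$ whenever $X_2$ determines $X_1$ or $Y$. If also $R\le I(X_1;X_2)$ for $Y=X_1X_2$, then (ID) holds.

### B.1 Existing measures: rows 1 and 2

Let $R_1=\min(I_1,I_2)$ [16], whose properties are immediate. Let $R_2=I_\cap^{\rm BROJA}$, the maximum of $C$ over distributions with the given marginals $P_{X_1Y}$ and $P_{X_2Y}$. It is known to satisfy (LP₀), (∗), (BP), (ID) and (AD) [17], as well as (RM) [3, 18] and (CO) [8]. Lemma 1 gives the rest.

### B.2 Smooth measures: rows 3–7

**Lemma 4.** *Let $G$ be a real function of the distribution of $V$. Suppose that, for some constant $\kappa$,*

$$|G(V)-G(V\mid W)|\le\kappa\, I(V;W)$$

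*for every finite $W$. Then $G$ is continuous on the closed simplex and differentiable in its interior.*

*Proof.* With $H=H(V)$, the hypothesis says that $G-\kappa H$ is convex and $G+\kappa H$ is concave. A finite convex function on a simplex is upper semicontinuous [19, Theorem 10.2]. So $G$ is both upper and lower semicontinuous.

At an interior point, supporting affine functions $\ell,\ell'$ give $\ell+\kappa H\le G\le\ell'-\kappa H$, with equality at that point. The two smooth bounds touch there and so have the same gradient. Hence $G$ is differentiable. ∎

**Proposition 2.** *The function (2) has the sixteen properties stated in Theorem 3, and $R_3=E(X_1,X_2,Y)$ realises row 3.*

*Proof.* Clearly $E$ is symmetric, invariant under relabelling, and satisfies $0\le E\le m$. Replacing an argument by a function of itself cannot raise either term of (2), which gives (TM) and (RM). For $k=2$, the inequality $I(V_1;V_2)\le I(V_1;V_2|U)+I(V;U)$ gives (SR).

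Let $k\ge3$ and $V^-=(V_1,\dots,V_{k-1})$. Any $U$ for $V^-$ can be generated from $V^-$ alone. Then $I(V;U)=I(V^-;U)$ and $m(V|U)\le m(V^-|U)$, so $E(V)\le E(V^-)$. If $V_k$ determines another argument, then every $U$ has $m(V|U)=m(V^-|U)$ and $I(V;U)\ge I(V^-;U)$, so equality holds. This proves (M₀), (M₁), (SE) and (TE) for all $n$. Replacing each source by $Q$ and deleting duplicates gives (LB).

For $k=3$, we have $m(V|U)\ge I(V_1;V_2;V_3|U)$ and

$$C-I(V_1;V_2;V_3|U)=\sum_iI(V_i;U)-\sum_{i<j}I(V_iV_j;U)+I(V;U)\le I(V;U).$$

So $C\le E\le m$, which gives (LP₀), (ID) and (IID).

It remains to apply Lemma 4. Choosing an auxiliary variable for each value of $W$, and then using $UW$, gives $E(V)\le E(V|W)+I(V;W)$. Conversely, take any $U$ for $V$, conditionally independent of $W$ given $V$. For the pair $(i,j)$ attaining the minimum at $U=u$,

$$I(V_i;V_j\mid W,U=u)\le I(V_i;V_j\mid U=u)+I(V;W\mid U=u).$$

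Therefore

$$E(V|W)\le m(V|U)+I(V;W|U)+I(V;U|W)\le m(V|U)+I(V;U)+I(V;W).$$

Taking the infimum, Lemma 4 applies with $\kappa=1$ and gives (CO) and (DI). ∎

For the additive rows, write $V=(X_1,X_2,Y)$ and define

$$\begin{aligned}
R_4&=\sup_U\ \big[I(X_1;U)+I(X_2;U)+I(Y;U)-2I(V;U)\big],\\
R_5&=\sup_{A,B}\ \big[I(A;B;Y)-I(A;V|X_1)-I(B;V|X_2)\big],\\
R_6&=\sup_U\ \big[I(X_1;X_2;U)-I(U;V|Y)\big].
\end{aligned}$$

The suprema run over finite variables jointly distributed with $V$. Let $R_7$ be the average of $R_6$ over the three choices of target.

Functionals of the type $R_4$, and the additivity argument below, are known from the study of tensorisation [20]. The quantity $I(X_1;X_2)-R_6$ is a bound of Gohari and Anantharam on the secret key rate, with $Y$ as eavesdropper [21].

**Proposition 3.** *The measures $R_4,\dots,R_7$ realise rows 4–7.*

*Proof. Upper bounds.* For any two arguments $V_i,V_j$, the objective of $R_4$ is at most $I(V_i;V_j;U)\le I(V_i;V_j)$. So $R_4\le m(V)$.

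For $R_6$, use $I(X_1;X_2;U)\le I(X_1;X_2)$ and

$$I(X_1;X_2;U)\le I(X_i;U)\le I_i+I(U;V|Y).$$

So $R_6\le m(V)$, and hence $R_7\le m(V)$.

For $R_5$, we have $I(A;B;Y)\le I(A;Y)\le I_1+I(A;V|X_1)$, and symmetrically for $B$. So $R_5\le\min(I_1,I_2)$. When $Y=X_1X_2$, its objective equals

$$I(A;X_1)+I(B;X_2)-I(AB;X_1X_2)\le I(X_1;X_2;AB)\le I(X_1;X_2).$$

*Lower bounds.* Let $Q$ be a function of each of two arguments, and let $Z$ be the third argument. Taking $U=Q$ gives $R_4,R_6\ge I(Q;Z)$, and hence $R_7\ge I(Q;Z)$. With the upper bound, this gives (LB), (SE), (M₁) and (ID) for these three measures. Taking $A=B=Q$ gives (LB) for $R_5$. Taking $(A,B)=(X_1,X_2)$ and $U=Y$ gives $R_5,R_6,R_7\ge C$. This gives (LP₀) for all three, and (SE), (M₁) and (ID) for $R_5$.

*Monotonicity and symmetry.* Let $V^\circ$ be obtained by processing one argument of $V$, and generate the auxiliary variables from $V^\circ$. Their information about $V$ equals their information about $V^\circ$. The only term that changes on returning to $V$ is the information about the processed argument, and it can only increase. This applies to every argument of $R_4$. It applies to the sources of $R_5$ and the target of $R_6$ after writing

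$$I(A;V|X_1)=I(A;V)-I(A;X_1),\qquad I(U;V|Y)=I(U;V)-I(U;Y).$$

Both $R_4$ and $R_7$ have (S₁) by construction.

*Additivity.* Independent choices of auxiliary variables give superadditivity. For the converse, let $V,V'$ be independent. Let $S,T$ be sub-tuples of $V$, and let $S'$ be the sub-tuple of $V'$ corresponding to $S$. The chain rule gives

$$I(SS';U)=I(S;U)+I(S';US)\le I(S;U)+I(S';UT)\quad\text{if }S\subseteq T. \tag{4}$$

Subtracting (4) with $T=V$ from the equality for $S=V$ gives, for any $T$,

$$I(U;VV'|SS')\ge I(U;V|S)+I(UV;V'|S')\ge I(U;V|S)+I(UT;V'|S'). \tag{5}$$

Given auxiliary variables for the product system, keep them unchanged for $V$. For $V'$, use $UV$ in $R_4$, $(AY,BY)$ in $R_5$, and $UX_1X_2$ in $R_6$. By (4) and (5), the objective of the product is at most the sum of the two objectives. So $R_4,R_5,R_6$ are additive, and hence so is $R_7$.

*Smoothness.* Each objective is a fixed linear combination of terms $I(S;Z)$, where $S$ is a sub-tuple of $V$ and $Z$ is a non-empty tuple of auxiliary variables. Let $\kappa$ be the sum of the absolute values of the coefficients.

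Given auxiliary variables for $V$, take them conditionally independent of $W$ given $V$. Then

$$|I(S;Z)-I(S;Z|W)|=|I(S;W)-I(S;W|Z)|\le I(V;W),$$

so $R(V)\le R(V|W)+\kappa I(V;W)$. Conversely, given auxiliary variables for each value of $W$, adjoin $W$ to all of them. Since $I(S;ZW)-I(S;Z|W)=I(S;W)$ lies in $[0,I(V;W)]$, we obtain $R(V)\ge R(V|W)-\kappa I(V;W)$. Lemma 4 gives (CO) and (DI) for $R_4,R_5,R_6$, and hence for $R_7$. ∎

### B.3 Two smooth substitutes for the minimum

Rows 11, 13 and 14 need a differentiable function of the marginals that respects (SE). Put

$$d=\sum_{x_2}\sqrt{p(x_2)}-\sum_{x_1}\sqrt{p(x_1)}.$$

**Lemma 5.** *There is an absolute constant $K>0$ such that, if $X_1$ is a function of $X_2$, then $d\ge0$ and*

$$0\le I_2-I_1\le H(X_2)-H(X_1)\le Kd^{3/2}.$$

*Proof.* The first two inequalities read $0\le I(X_2;Y|X_1)\le H(X_2|X_1)$. For the last, pass from $X_1$ to $X_2$ by repeatedly splitting a mass $a+b$ into masses $a\le b$. A split raises the entropy by at most $a\log(e/a)=O(a^{3/4})$. It raises the sum of square roots by at least $(2-\sqrt2)\sqrt a$. Now sum over the splits, using $\sum a^{3/4}\le(\sum\sqrt a)^{3/2}$. ∎

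Fix a bounded, odd, continuously differentiable function $\theta$ with $|\theta'|\le1$ and $\theta(t)=t$ on $[-1,1]$. With $r=K|d|^{3/2}$, define

$$\mu_d(a,b)=\frac{a+b}2-\frac{r\operatorname{sgn}d}2\,\theta\Big(\frac{b-a}r\Big),\qquad \mu_0(a,b)=\frac{a+b}2.$$

This is differentiable in $(a,b,d)$, including at $d=0$, where the second term is $O(|d|^{3/2})$. It is non-decreasing in $a$ and $b$, is at least $\min(a,b)$, and satisfies $\mu_{-d}(b,a)=\mu_d(a,b)$. By Lemma 5, whenever $X_1$ is a function of $X_2$,

$$\mu_d(H(X_1),H(X_2))=H(X_1),\qquad\mu_d(I_1,I_2)=I_1. \tag{6}$$

For $\eta\ge0$, also define

$$a\wedge_\eta b=a-\frac{t^2}{t+\eta},\qquad t=\max(a-b,0),$$

with $0/0=0$. This is continuous, non-decreasing in $a$, $b$ and $\eta$, and differentiable where $\eta>0$. It is at least $\min(a,b)$, with equality if $a\le b$ or $\eta=0$.

### B.4 Measures with the chain rule: rows 8–11

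Define $R_8,\dots,R_{11}$ by (3), using

$$\begin{aligned}
F_8&=I(X_1;X_2), & F_9&=\min(H(X_1),H(X_2)),\\
F_{10}&=I(X_1;X_2)+\sqrt{H(X_1|X_2)H(X_2|X_1)},\quad & F_{11}&=\mu_d(H(X_1),H(X_2)).
\end{aligned}$$

**Proposition 4.** *These measures realise rows 8–11.*

*Proof.* Lemma 2 and (6) give the core properties and (TC). Each $F$ is continuous and bounded on a simplex, which gives (CO). All but $F_9$ are differentiable at full support, which gives (DI). For $F_{10}$, note that each conditional entropy is either positive there or identically zero. Since $F_9$ and $F_{11}$ depend only on the marginals, $R_9$ and $R_{11}$ have (∗). The remaining properties of $R_8=C$ are immediate.

For (LB), it suffices to show that $F-H(Q)$ is concave on the distributions supported where $f(x_1)=g(x_2)$, with $Q=f(X_1)=g(X_2)$. For $F_9$, this difference is $\min_iH(X_i|Q)$, which is concave.

For $F_{10}$, put $a=H(X_1|X_2)$ and $b=H(X_2|X_1)$. Then $\sqrt{ab}$ is the infimum of $\alpha a+\beta b$ over positive $\alpha,\beta$ with $\alpha\beta=\frac14$. These satisfy $\alpha+\beta\ge1$. With $\lambda=\alpha/(\alpha+\beta)$,

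$$I(X_1;X_2)-H(Q)+\alpha a+\beta b=\lambda H(X_1|Q)+(1-\lambda)H(X_2|Q)+(\alpha-\lambda)a+(\beta-1+\lambda)b.$$

This is a non-negative combination of conditional entropies, and is therefore concave. So is its infimum $F_{10}-H(Q)$. Lemmas 1 and 2 now give (GP) and (TM) for both measures. ∎

### B.5 The remaining measures: rows 12–14

**Proposition 5.** *Rows 12–14 are realised by the measures defined below.*

*Row 12.* Let $R_{12}=\min(I_1,I_2)$ if the sources are comparable under $\preceq_Y$, and $R_{12}=I_1+I_2$ otherwise. Properties (SE), (TE), (GP), (LB) and (∗) are clear. Comparability for $Y$ implies comparability for $f(Y)$, which gives (TM).

If $X_1\preceq_YX_2$, then $R_{12}=I_1$. Conversely, suppose that $R_{12}=I_1$. Incomparable sources would have $I_2=0$, which itself implies $X_2\preceq_YX_1$. So the sources are comparable. If $X_2\preceq_YX_1$, then $I_1=I_2$. Coupling the variables as a Markov chain $Y-X_1-X_2$ then gives $I(X_1;Y|X_2)=0$, so $X_1\preceq_YX_2$ as well. This proves (BP).

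*Row 13.* Put $\eta=H(Y|X_1)H(Y|X_2)$, and define

$$\nu=\tfrac12\big(I_1\wedge_\eta I_2\big)+\tfrac12\big(I_2\wedge_\eta I_1\big),\qquad R_{13}=\mu_d(I_1,I_2)\wedge_\eta\nu.$$

This has (∗) and (CO). It is at least $\min(I_1,I_2)$, which gives (GP) and (LB). If $X_1$ is a function of $X_2$, then $\mu_d(I_1,I_2)=I_1\le\nu$, which gives (SE). If $X_2=Y$, then $\eta=0$ and $R_{13}=\min(I_1,I_2)=I_1$, which gives (TE).

Processing the target fixes $d$ and cannot raise $I_1$, $I_2$ or $\eta$, which gives (TM). At full support, either $\eta>0$, or $Y$ has one value and $R_{13}$ vanishes identically. This gives (DI).

*Row 14.* Draw $\tilde X_i$ from $p(x_i|y)$, conditionally independently of everything else given $Y$. Let $Z_i$ equal $X_i$ if $\tilde X_i\ne X_i$, and a blank symbol otherwise. Put

$$M=I(\tilde X_1;X_2),\qquad\zeta=H(Z_1)+H(Z_2),\qquad R_{14}=R_{13}\wedge_\zeta(M+\zeta).$$

Here $M$ is the measure $I_\cap^{\rm MES}$ [7, 22], which is symmetric in the sources. All ingredients are continuous functions of $P_{X_1Y}$ and $P_{X_2Y}$, so (∗) and (CO) hold. They are differentiable at full support. There, either $\zeta>0$, or both sources have one value and $R_{14}$ vanishes identically. So (DI) holds.

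Since $\tilde X_1Z_1$ determines $X_1$, any $Q$ that is a function of each source satisfies

$$I(Q;Y)\le H(Q)\le I(X_1;X_2)\le M+\zeta.$$

This gives (LB) and (GP). Taking $Q=X_1$ shows that (SE) is inherited from $R_{13}$. If $X_2=Y$, then $M=I_1=R_{13}$, which gives (TE). If $Y=X_1X_2$, then $\zeta=0$ and $M=I(X_1;X_2)\le\min(I_1,I_2)\le R_{13}$, which gives (ID) and (IID). ∎

## Appendix C. Proofs of the main theorems

**Proof of Theorems 1 and 2.** Let $\mathcal S$ be a set of properties that is closed under Lemma 1 and contains no combination from Table 3. We show that it lies in a row of Table 2.

*Case 1: $\mathcal S$ contains (TC).*

- Suppose that it contains (M₀), (TE) or (IID). Then (g) excludes (GP), (TM), (∗) and (BP), and hence also (LB), (LP₀) and (RM). So $\mathcal S$ lies in row 8.
- Otherwise, Lemma 1 leaves only (TC), (GP), (LB), (TM), (∗), (CO) and (DI). By (c), $\mathcal S$ omits (DI), or omits (∗), or omits all of (GP), (LB) and (TM). These possibilities give rows 9, 10 and 11.

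*Case 2: $\mathcal S$ contains none of (TC), (∗), (BP).* If it omits (AD), it lies in row 3. If it omits (LP₀), it lies in row 4. Otherwise, by (a), it contains at most one of (RM), (TM), (S₁), and lies in row 5, 6 or 7.

*Case 3: $\mathcal S$ omits (TC) and contains (∗) or (BP).* By (d), it omits (S₁).

- Suppose that it contains (DI). Then (b) excludes (BP), (AD) and (M₀), and hence (M₁), (LP₀) and (RM). By (e), it also omits (IID) and (ID), or omits (TM). So it lies in row 13 or 14.
- If it omits both (DI) and (TM), it lies in row 2.
- If it omits (DI) and contains (TM), then (e) excludes (IID), (ID) and (AD). Without (BP), it lies in row 1. With (BP), (f) excludes (CO) and (M₀), and hence (M₁), (LP₀) and (RM). It then lies in row 12.

By Lemma 1 and Proposition 1, this argument applies to the closure of every compatible set. By Appendix B, every subset of a row is compatible. This proves both equivalences. No row contains another, so each row is maximal and $R_k$ has no property outside row $k$. ∎

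**Proof of Theorem 3.** Every property other than (LP₁) implies its two-source version. If (SE) fails for two sources, then so do (M₀), (M₁), (LP₀) and (BP), since each of them, as defined in Ref. [7], implies it. This leaves at most 16 properties.

Otherwise, Theorem 1 applies to the two-source restriction. If (LP₁) fails or is not applicable, Table 2 gives at most 16.

Suppose that (LP₁) holds. Then (IID) fails by the result of Ref. [6] stated in Sec. 2.3, and Lemma 1 excludes (ID), (S₁) and (AD). Each two-source atom is a sum of three-source atoms, so (LP₀) holds, and (g) excludes (TC). Again at most 16 properties remain.

Proposition 2 shows that the bound is attained. ∎
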